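# Flattening a Deep Network with One Taylor Series: A Short Proof of the Equivalence with Indefinite Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Shilton, Gupta, Rana and Venkatesh that a deep network with entire activations is exactly an indefinite kernel machine, with explicit kernels and weight norms. The original argument carries infinite vectors through the network one layer at a time. We instead expand the whole network once, as a function of its input, its weights and one extra variable that records signs. The monomials of this series are the features and the flat weights, and its coefficients are the metric. Every kernel and norm formula is then a value of the same series. We also derive the consequences for regularisation, capacity and sparsity, with corrections where the originally stated inequalities fail.

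## 1 Introduction

A kernel machine is linear in its trainable parameters, while a deep network separates its parameters by non-linearities. Shilton et al. [1] showed that a change of parameters removes this difference, at any finite width and depth. The network equals an indefinite inner product of two vectors, one depending only on the weights and the other only on the input. The kernel is a composition of the activations, and the norms of the flat weights have similar closed forms. We call this main result the *equivalence theorem*. It consists of Theorems 11 and 5 of [1], together with the identities in Theorems 3 and 4.

The proof in [1] starts from a push-forward lemma for multilinear forms and a block version of that lemma. An induction over the layers then tracks up to $d+2$ infinite vectors, where $d$ is the depth. Finally the construction is unwound three times, to find the kernel, the layer norms and the total norm. Each of these calculations is needed for both the signed and the absolute metric.

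Our proof has one expansion and a table of substitutions. A network has finitely many weights and inputs, so it has an ordinary Taylor series in all of them together. Each monomial in that series is already a function of the weights times a function of the input. Because monomials are multiplicative, the kernel and the norms are outputs of the network itself. We assume only that the activations are entire, and absolute convergence comes with the expansion.

We finish with the inequalities that [1] draws from the equivalence. Some of these do not hold as printed. We state the changes where they occur and give counterexamples in the supplementary.

### 1.1 Notation

We write $\odot$ for the elementwise product, $|\cdot|$ for the elementwise absolute value, and $\mathbf 1$ for an all-ones array of any shape. A *monomial* in an array $u$ is a finite, possibly empty, product of its entries, with repetition allowed. Every monomial $m$ satisfies

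$$m(u\odot u')=m(u)\,m(u'),\qquad m(\mathbf 1)=1. \tag{1}$$

## 2 Related Work

Kernels describe infinitely wide networks at random initialisation [2] and during training [3]. At finite width, the closest precursor of [1] is Zhang, Lee and Jordan [4], which builds on [5]. It embeds networks in the Hilbert space of a recursively defined kernel, by expanding tensor powers at each layer. That kernel does not depend on the activations, and the conclusion is a norm bound. Later exact models in Banach space use power series [6] or Hermite expansions [7] and cover further activations and architectures. They too construct their feature maps recursively. We know of no earlier proof of the equivalence theorem that avoids such a construction.

Our ingredients are familiar. Joint analyticity of a network in its weights and input is standard; see for example [8]. Replacing Taylor coefficients by their absolute values is Cauchy's method of majorants, and our sign variable interpolates between a series and its majorant. For ReLU networks, the path norm [9] can be computed by running the network with squared weights on the all-ones input; see [10] and its references. Our norm formulas use the same substitution. What is new here is the observation that these ingredients give the whole equivalence theorem at once.

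## 3 Preliminaries I: Deep Networks

Fix a depth $d$ and widths $H_{-1}=D,H_0,\dots,H_{d-1}=1$. For weights $W=(W_0,\dots,W_{d-1})$ with $W_q\in\mathbb R^{H_q\times H_{q-1}}$, the network and its weight-decay penalty are

$$f_W(x)=\sigma_{d-1}\big(W_{d-1}\,\sigma_{d-2}(\cdots\sigma_0(W_0x)\cdots)\big),\qquad \rho(W)=\frac1d\sum_q\|W_q\|_F^2 .$$

Each activation $\sigma_q(\xi)=\sum_n a_{qn}\xi^n$ is entire, has real coefficients and acts elementwise. Its *associated activation* is $\bar\sigma_q(\xi)=\sum_n|a_{qn}|\xi^n$.

We use two textbook facts about functions of finitely many variables.

1. An entire function on $\mathbb C^n$ is the sum of its Taylor series at the origin, and this series converges absolutely everywhere [11, §2.2].
2. Sums, products and compositions of entire functions with non-negative Taylor coefficients are again of this kind. Indeed, the condition says that all partial derivatives, including that of order zero, are non-negative on $[0,\infty)^n$. The product and chain rules preserve this.

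## 4 Preliminaries II: Indefinite SVMs

A *metric* is a countable family $g=(g_i)$ of non-zero reals. It defines the forms

$$[u,u']_g=\sum_i g_iu_iu_i',\qquad \langle u,u'\rangle_{|g|}=\sum_i|g_i|u_iu_i'$$

on the feature space $\mathcal F=\{u:\langle u,u\rangle_{|g|}<\infty\}$. Splitting the coordinates by the sign of $g_i$ exhibits $\mathcal F$ as a Kreĭn space, that is, an orthogonal difference of two Hilbert spaces.

Given a feature map $\varphi:\mathbb R^D\to\mathcal F$, an *indefinite SVM* is a predictor $x\mapsto[u,\varphi(x)]_g$ with $u\in\mathcal F$; see [1, 12]. Its kernel and associated kernel are

$$K(x,x')=[\varphi(x),\varphi(x')]_g,\qquad \bar K(x,x')=\langle\varphi(x),\varphi(x')\rangle_{|g|}.$$

The kernel $K$ is a *Kreĭn kernel*, since it is the difference of the positive semidefinite kernels $(\bar K\pm K)/2$.

## 5 Flat Representation from One Expansion

**Theorem 1 (Equivalence).** *There are a metric $g$ and maps $x\mapsto\varphi(x)$ and $W_q\mapsto v_q$ into $\mathcal F$, determined by the widths and activations alone, whose coordinates are monomials and which have the following properties. Put $v=v_0\odot\cdots\odot v_{d-1}$. Then $v\in\mathcal F$, and for all $W,x,x'$:*

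*(a) The network has the semi-flat and flat forms*

$$f_W(x)=\sum_i g_i\,v_{0i}\cdots v_{d-1,i}\,\varphi_i(x)=[v,\varphi(x)]_g .$$

*(b) The kernel is*

$$[\varphi(x),\varphi(x')]_g=\sigma_{d-1}\big(H_{d-2}\,\sigma_{d-2}(\cdots H_0\,\sigma_0(x^{\mathsf T}x')\cdots)\big).$$

*(c) With $e_{-1}=1$ and $e_r=\sigma_r(H_{r-1}e_{r-1})$, the flat weights satisfy*

$$[v,v]_g=\sigma_{d-1}\Big(\sum_{j_{d-2}}(W_{d-1})_{j_{d-2}}^2\,\sigma_{d-2}\Big(\cdots\sum_{j_0}(W_1)_{j_1j_0}^2\,\sigma_0\big(\|(W_0)_{j_0,:}\|_2^2\big)\cdots\Big)\Big),$$

$$[v_q,v_q]_g=\sigma_{d-1}\Big(H_{d-2}\cdots H_{q+1}\,\sigma_{q+1}\Big(\sum_j\sigma_q\big(e_{q-1}\|(W_q)_{j,:}\|_2^2\big)\Big)\cdots\Big).$$

*For $q=d-1$ the last expression is just the inner sum.*

*(d) Parts (a)–(c) remain true when $g$ is replaced by $|g|$ and every $\sigma_q$ by $\bar\sigma_q$.*

*All these series converge absolutely.*

**Proof.** Let $\sigma_q(s;\xi)$ be the series for $\sigma_q$ with each negative coefficient $a_{qn}$ replaced by $s|a_{qn}|$. It is entire in $(s,\xi)$ and has non-negative coefficients. It equals $\sigma_q$ at $s=-1$ and $\bar\sigma_q$ at $s=1$.

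Let $F(s,W,x)$ be the network with these activations. By the two facts of Section 3, it has an everywhere absolutely convergent expansion

$$F(s,W,x)=\sum_i c_i\,s^{k_i}\,v_{0i}(W_0)\cdots v_{d-1,i}(W_{d-1})\,\varphi_i(x),\qquad c_i>0. \tag{2}$$

Here $i$ runs over the non-zero Taylor terms, and each monomial has been factored by groups of variables. This defines $v_q$ and $\varphi$. Put $g_i=(-1)^{k_i}c_i$.

Setting $s=-1$ in (2) gives (a). Now evaluate (a) at the following points and use (1).

| Weights | Input | Value of the series in (a) |
|---|---|---|
| $\mathbf 1$ in every layer | $x\odot x'$ | $[\varphi(x),\varphi(x')]_g$ |
| $W_r\odot W_r$ in every layer $r$ | $\mathbf 1$ | $[v,v]_g$ |
| $W_q\odot W_q$ in layer $q$, and $\mathbf 1$ elsewhere | $\mathbf 1$ | $[v_q,v_q]_g$ |

An all-ones matrix just adds up its inputs, so the network outputs at these points are the expressions in (b) and (c).

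Setting $s=1$ instead gives (d), because $|g_i|=c_i$. In particular $\varphi(x)$, $v$ and $v_q$ have finite norm, so they lie in $\mathcal F$. $\square$

The variable $s$ is there to prevent cancellation. Take a two-layer scalar network with $\sigma_0(\xi)=1+\xi-\xi^2/2$ and $\sigma_1(\xi)=\xi^2$. The monomial $W_1^2W_0^2x^2$ has coefficient $1+s$ in $F$. It is absent from the Taylor series of $f_W$, although (d) requires it. Expansion (2) keeps it as two coordinates of opposite sign.

### 5.1 The Original Coordinates

The proof of Theorem 1 is complete. However, [1] presents its vectors in particular nested coordinates, so we check that the theorem holds for those too. They turn out to be (2) with like terms left uncollected.

For a countable vector $u$, let $\phi(u)=(u^\alpha)_\alpha$ list its monomials, indexed by finitely supported multi-indices. Let $\gamma_{q\alpha}=a_{q,|\alpha|}\,|\alpha|!/\alpha!$. The nested $\varphi$ starts as $x$, while $g$ and each $v_r$ start as $\mathbf 1\in\mathbb R^D$, with one block per entry. Layer $q$ replaces a vector $u$ with blocks $u_k$ by a vector with $H_q$ blocks, of which the $j$th is

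$$\gamma_q\odot\phi(u)\ \text{ for } g,\qquad \phi\big(((W_q)_{jk}u_k)_k\big)\ \text{ for } v_q,\qquad \phi(u)\ \text{ for the others}.$$

Coordinates with $g_i=0$ are discarded. These are the definitions of [1], after restoring a missing factorial in the multinomial coefficient and matching the block sizes.

**Proposition 2.** *The nested vectors satisfy Theorem 1.*

**Proof.** Insert $s$ in the coefficients $a_{qn}$ as before, and let $t$ be the elementwise product of all the nested vectors. It starts as $x$. By (1), layer $q$ gives it the blocks $\gamma_q\odot\phi\big(((W_q)_{jk}t_k)_k\big)$.

For absolutely summable $y$, the multinomial theorem shows that $\gamma_q\odot\phi(y)$ is absolutely summable with sum $\sigma_q(s;\sum_l y_l)$. The block sums of $t$ therefore obey the network recursion, and the final entries of $t$ sum to $F$. This is an expansion of the form (2), possibly with repeated monomials. The proof of Theorem 1 never used that the monomials are distinct. $\square$

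### 5.2 Regularisation Properties

Write $H$, $L$ and $\bar L$ for the geometric means, over $0\le q<d$, of the widths $H_q$ and of the constants $L_q$ and $\bar L_q$ below.

**Corollary 3.** *Suppose each $\sigma_q$ vanishes at $0$ and is increasing and $L_q$-Lipschitz on $[0,\infty)$. Then*

$$0\le[v_q,v_q]_g\le\frac{(HL)^dD}{H_qH_{q-1}}\|W_q\|_F^2,\qquad 0\le[v,v]_g\le L^d\prod_q\|W_q\|_F^2\le\big(L\rho(W)\big)^d .$$

*The same bounds hold with $|g|$ and $\bar L$ in place of $g$ and $L$. Here $\bar L_q$ is a Lipschitz constant for $\bar\sigma_q$ on an interval $[0,m_q]$ containing its arguments in the associated form of Theorem 1(c).*

**Proof.** Each quantity is a network output at non-negative weights and input $\mathbf 1$. Since $0\le\sigma_q(\xi)\le L_q\xi$ for $\xi\ge0$, it lies between $0$ and $L^d$ times the output of the linear network with the same weights. That output is the sum, over input-output paths, of the product of the weights on the path.

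Each edge of layer $q$ lies on $DH^d/(H_qH_{q-1})$ paths, which gives the first bound. The products of squared weights along paths are among the terms of $\prod_q\|W_q\|_F^2$, which gives the second. The last inequality is AM–GM. The argument for $|g|$ is identical. $\square$

On a set $\{\rho(W)\le R\}$ the intervals $[0,m_q]$ can be fixed once, by compactness. The bounds are printed in [1] under the assumption $\sigma_q(0)>0$, where they fail (Example A).

### 5.3 Equivalent SVMs for Deep Networks

By Theorem 1, every network is an indefinite SVM predictor, with kernel given by (b) and associated kernel given by (d). Training transfers as well. Write $v(W)$ for the flat weights, and define

$$\mathcal F_{\rm NN}=\{v(W)\}_W\subseteq\mathcal F,\qquad r(u)=\min\{\rho(W):v(W)=u\}.$$

The minimum exists because the constraint set is closed and $\rho$ is continuous and coercive. By (a), the empirical loss depends on $W$ only through $v(W)$. Hence, for any loss $\ell$ and any $\lambda\ge0$,

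$$\inf_W\Big\{\frac1N\sum_n\ell\big(y_n,f_W(x_n)\big)+\lambda\rho(W)\Big\}=\inf_{u\in\mathcal F_{\rm NN}}\Big\{\frac1N\sum_n\ell\big(y_n,[u,\varphi(x_n)]_g\big)+\lambda r(u)\Big\},$$

and the two problems have the same optimal predictors. The semi-flat problem follows in the same way, by minimising $\|W_q\|_F^2/d$ for given $v_q$ in each layer.

## 6 Capacity and Sparsity

### 6.1 Rademacher Complexity Analysis

For independent inputs $x_n\sim\nu$ and independent uniform signs $\epsilon_n$, let

$$\mathcal R_N=\mathbb E\sup_{\rho(W)\le R}\Big|\frac1N\sum_{n=1}^N\epsilon_nf_W(x_n)\Big|,\qquad B=\max_{\rho(W)\le R}\langle v,v\rangle_{|g|}.$$

The maximum is finite, since Theorem 1(d) shows that the norm is continuous in $W$.

**Corollary 4.** *For all entire activations,*

$$\mathcal R_N\le\sqrt{\frac BN\int\bar K(x,x)\,d\nu(x)}.$$

*Under the hypotheses of Corollary 3, $B\le(\bar LR)^d$.*

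**Proof.** We use the standard argument for kernel classes [13]. Put $S=\sum_n\epsilon_n\varphi(x_n)$. By Cauchy–Schwarz,

$$\Big|\sum_n\epsilon_nf_W(x_n)\Big|=\big|[v,S]_g\big|\le\sqrt{B\,\langle S,S\rangle_{|g|}}.$$

Independence of the signs gives $\mathbb E\langle S,S\rangle_{|g|}=N\int\bar K(x,x)\,d\nu(x)$, and Jensen's inequality gives the first claim. The second is Corollary 3. $\square$

The bound printed in [1] has $L$ in place of $\bar L$, and is false in that form (Example B).

### 6.2 Sparsity Analysis

Under the hypotheses of Corollary 3, let $\rho(W)\le R$. Apply Hölder's inequality as in [1], then Corollary 3, AM–GM and the identity $\prod_qH_qH_{q-1}=DH^{2d}$. This gives

$$\sum_i|g_i|\,|v_i|^{2/d}\le\prod_q\langle v_q,v_q\rangle_{|g|}^{1/d}\le(H\bar L)^d\,\frac{D^{1-1/d}R}{H^2}.$$

So weight decay controls a weighted $\ell_{2/d}$ penalty on the flat weights. This is the sum estimated in the proof of [1, Theorem 8]. The statement of that theorem puts $g_i$ inside the power, and we make no claim about that version.

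## 7 Conclusions

The flat form of a deep network is its Taylor series in the weights and the input together. The kernel is the network with unit weights evaluated at $x\odot x'$, and the weight norms are the network with squared weights evaluated at $\mathbf 1$. One sign variable yields the indefinite and associated formulas from the same series. Expansion (2) makes no use of the layered structure, so it is also available for networks with biases, skip connections or shared weights.

## Supplementary: Limits of the Consequences

These examples explain why certain further claims of [1] were changed or omitted above. None of them affects Theorem 1.

**Example A (the norm bounds fail when activations are positive at zero).** At $W=0$, Theorem 1(c) gives

$$[v,v]_g=[v_{d-1},v_{d-1}]_g=\sigma_{d-1}(0),$$

while the upper bounds in Corollary 3 are zero.

**Example B ($\bar L$ cannot be replaced by $L$ in Corollary 4).** Take $d=D=N=1$ and $R=\pi^2$, and let $\nu$ be the point mass at $1$. Let $\sigma_0(\xi)=\delta+2\xi-\sin\xi$ with $0\le\delta\le0.1$. This activation is entire and increasing, with $L=3$ and $\bar\sigma_0(\xi)=\delta+\sinh\xi$. Then $\mathcal R_1=2\pi+\delta$, whereas

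$$\sqrt{LR\,\bar K(1,1)}=\pi\sqrt{3(\delta+\sinh1)}<2\pi .$$

So the bound with $L$ fails both when $\sigma_0(0)=0$ and when $\sigma_0(0)>0$.

**Example C (the bound for concave activations).** Theorem 7 of [1] is argued directly in weight space. For $d=R=1$ and $\sigma_0=\operatorname{erf}$, it asserts $\mathcal R_N\le1/\sqrt N$ for every $\nu$. Take $D=N=2$ and let $\nu$ be uniform on a circle centred at the origin. The two inputs are almost surely linearly independent, so unit weight vectors realise all four sign patterns. As the radius grows, dominated convergence gives $\mathcal R_2\to1>1/\sqrt2$.

**Example D (the equivalence is a statement about feature space).** Theorem 1 places $f_W$ in the set $\{[u,\varphi(\cdot)]_g:u\in\mathcal F\}$, which is how the body of [1] defines its space of predictors. It does not follow that $f_W$ lies in a function space whose reproducing kernel is $K$.

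Take a two-layer scalar network with $\sigma_0(\xi)=1+\xi$ and $\sigma_1(\xi)=1+\operatorname{erf}(\xi-1)$. Then $K(x,x')=1+\operatorname{erf}(xx')$, so $K(x,\cdot)+K(-x,\cdot)=2K(0,\cdot)$. Any function $h$ reproduced by $K$ must therefore satisfy $h(x)+h(-x)=2h(0)$. The weights $W_0=1/2$ and $W_1=2$ give $f_W(x)=1+\operatorname{erf}(1+x)$, which violates this identity for large $x$.
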